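# An Inverse-Square Noise Threshold for Tomography by Quantum Retrodiction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterated classical retrodiction maximizes the likelihood from every prior of full support, whereas the iterated Petz map can stall at a wrong state. We ask how much white noise $\epsilon_k$ must be added at step $k$ to prevent this. We consider informationally complete measurements, positive frequencies, full-rank priors, and noise decreasing to zero. For a qubit, the iteration succeeds for all data and priors if and only if $\sum_k\sqrt{\epsilon_k}=\infty$. In every dimension the critical power law is $k^{-2}$: slower ones succeed from every prior for almost all data, and faster ones fail from almost every prior on an open set of data. Moreover, every update that follows Jeffrey's rule on the eigenvectors of the prior and never lowers the likelihood has traps that it cannot leave while $\sum_k\sqrt{\epsilon_k}$ is small.

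---

Classical and quantum retrodiction behave differently when they are repeated. A classical agent who applies Jeffrey's rule again and again to the same evidence runs the expectation–maximization algorithm, which maximizes the likelihood [1,2]. The only precaution needed is to exclude no hypothesis at the start. A quantum agent can take the same precaution and still fail.

The standard quantum counterpart of Jeffrey's rule is the Petz recovery map [3–5]. Murk, Tan, Müller, and Šafránek [6] showed that, for a measurement, it is a gradient step that never lowers the likelihood. They proved that its iterates either converge to the maximum-likelihood estimate (MLE) or have determinant tending to zero, and they observed nonoptimal limits numerically. Sidajaya, Aw, Liu, and Scarani [7] found such failures to be common, sketched an explanation, and restored convergence by replacing the prior state with a distribution over states. They left open whether an update of the density operator alone can serve.

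Other iterations give up linearity in the evidence, and with it the interpretation as a recovery channel. They include $R\rho R$ and its diluted form [8,9], which have spurious fixed points [10], and a log-Euclidean iteration whose averaged iterates converge [11].

In this paper, we keep the Petz map, follow it by a weak depolarizing channel, and ask how quickly this noise may be switched off. For informationally complete measurements with positive frequencies, the governing quantity is the sum of the *square roots* of the noise weights. Its divergence is the exact criterion for qubits. It is also the exact criterion, in any dimension, for local convergence to an MLE with one vanishing eigenvalue and an active positivity constraint. For almost all data, every power law slower than $k^{-2}$ gives global convergence. An arbitrarily small total amount of noise therefore suffices for such data, provided it is spread over enough steps.

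*Mathematical preliminaries.* Throughout, $\{\Pi_i\}$ is a finite POVM on $\mathbb C^d$, $d\ge2$, whose effects are nonzero and span the Hermitian matrices. The data are frequencies $p_i>0$ with $\sum_ip_i=1$, and priors have full rank. We write $\langle A,B\rangle=\operatorname{Tr}[AB]$ and $P_v=|v\rangle\langle v|$. The Hilbert–Schmidt and operator norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. "Almost every" refers to Lebesgue measure.

With $q_i(\sigma)=\operatorname{Tr}[\Pi_i\sigma]$, the log-likelihood and its gradient are

$$
\mathcal L(\sigma)=\sum_ip_i\ln q_i(\sigma),\qquad G(\sigma)=\sum_i\frac{p_i}{q_i(\sigma)}\,\Pi_i. \tag{1}
$$

Note that $G>0$ and $\operatorname{Tr}[G(\sigma)\sigma]=1$. Since $q_i\le1$ and the effects span, there is $\mu>0$ such that

$$
-D^2\mathcal L(\sigma)[\Delta,\Delta]\ge\sum_ip_i\langle\Pi_i,\Delta\rangle^2\ge\mu\|\Delta\|^2 \tag{2}
$$

at every state of finite likelihood. Hence the MLE $\hat\sigma$ is unique. By concavity it is characterized by $G(\hat\sigma)\le I$, which implies Hradil's equation $G(\hat\sigma)\hat\sigma=\hat\sigma$ [8].

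The Petz update is $\mathcal R(\sigma)=\sqrt\sigma\,G(\sigma)\sqrt\sigma$. For an update $\mathcal U$ and weights $0\le\epsilon_k\le1$, we define the *hedged iteration*

$$
\sigma_{k+1}=\frac{\mathcal U(\sigma_k)+\epsilon_kI}{1+d\epsilon_k}. \tag{3}
$$

For $\mathcal U=\mathcal R$, each step is still a quantum channel acting on the evidence.

*Traps of Bayesian updates.* We first allow any update $\mathcal U$ that maps full-rank states to full-rank states. It may depend arbitrarily on the measurement and the data. We consider two conditions.

**(B)** If $\sigma v=\lambda v$ with $\|v\|=1$, then $\langle v|\mathcal U(\sigma)|v\rangle=\lambda\langle v|G(\sigma)|v\rangle$.

**(M)** $\mathcal L(\mathcal U(\sigma))\ge\mathcal L(\sigma)$.

Condition (B) is Jeffrey's rule for the hypotheses given by the eigenvectors of the prior. It leaves the coherences between different eigenspaces free. It holds for the Petz map, the rotated Petz maps, and their averages [12] (see the End Matter). The Petz map also satisfies (M) [6].

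**Theorem 1 (Universal traps).** *For every POVM there is a nonempty open set of data, each of which admits a state $\bar\sigma\ne\hat\sigma$ with the following property. For every neighborhood $U$ of $\bar\sigma$ there is $\delta>0$ such that*

$$
\|\sigma_0-\bar\sigma\|\le\delta\quad\text{and}\quad\sum_{j<k}\sqrt{\epsilon_j}\le\delta\quad\Longrightarrow\quad\sigma_k\in U \tag{4}
$$

*for every update satisfying (B) and (M). For $d=2$, condition (M) can be dropped. If some effect has rank one, such traps exist for the exact probabilities of a nonempty open set of full-rank states.*

The last case includes tomography in the Pauli bases. Thus no unhedged update satisfying (B) and (M) is consistent for all priors, even with perfect data. With a constant hedge $\epsilon$, leaving a trap takes at least $\delta/\sqrt\epsilon$ steps. Proofs of all theorems are in the Supplementary Material (SM).

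The mechanism is as follows. When the data disfavor an eigenvector of the prior, (B) makes its eigenvalue $\lambda$ decay geometrically. Positivity then lets the eigenvector turn by only $O(\sqrt\lambda)$ per step. These angles are summable, so the kernel freezes before it points the right way. A classical simplex has no such angle. The hedge holds $\lambda$ at order $\epsilon_k$, which buys a rotation of order $\sqrt{\epsilon_k}$.

For the Petz map, the failure can affect almost every prior, however much noise is used in the early steps.

**Theorem 2 (Almost sure failure).** *Suppose that $\hat\sigma$ has rank $d-1$ and $G(\hat\sigma)\ne I$. For every POVM, this holds on a nonempty open set of data. If $\sum_k\sqrt{\epsilon_k}<\infty$, then the priors from which the hedged Petz iteration converges to $\hat\sigma$ form a set of measure zero.*

Taking $\epsilon_k=0$ shows that, for these data, the protocol of Ref. [6] misses the MLE from almost every prior, including priors arbitrarily close to it.

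*Monotonicity.* From here on, $\mathcal U=\mathcal R$. Let $\sigma_+$ denote one step of (3) with weight $\epsilon$. This step ascends the hedged log-likelihood

$$
\mathcal L_\epsilon(\sigma)=\mathcal L(\sigma)+\epsilon\ln\det\sigma, \tag{5}
$$

which Blume-Kohout introduced for statistical reasons [13]. A different iteration for fixed $\epsilon$ appears in Ref. [14]. Define

$$
G_\epsilon=G+\epsilon\sigma^{-1},\qquad Z_\epsilon=G_\epsilon-(1+d\epsilon)I,\qquad E_\epsilon(\sigma)=\|\sigma^{1/4}Z_\epsilon\sigma^{1/4}\|^2. \tag{6}
$$

**Theorem 3 (Hedged monotonicity).** *For every full-rank state $\sigma$ and every $\epsilon\ge0$,*

$$
\mathcal L_\epsilon(\sigma_+)-\mathcal L_\epsilon(\sigma)\ge\frac{E_\epsilon(\sigma)}{2\|G_\epsilon\|_\infty}. \tag{7}
$$

The proof treats the hedge as $d$ fictitious outcomes. It then uses the inequality that Murk et al. [6] adapted from Jacobs [15].

*Hedged Petz recovery as a tomography method.* We now give the converse to Theorems 1 and 2.

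**Theorem 4 (Convergence of the hedged iteration).** *Let $\epsilon_k$ be nonincreasing, with $\epsilon_k\to0$ and $\sum_k\sqrt{\epsilon_k}=\infty$. Then $\sigma_k\to\hat\sigma$ in each of the following cases.*

*(i) $\|\sigma_0-\hat\sigma\|<\eta$ and $\epsilon_0<\eta$, where $\eta>0$ depends only on the POVM and the data.*

*(ii) $d=2$, with any data and any prior.*

*(iii) $k^2\epsilon_k\to\infty$, the prior is arbitrary, and the data lie outside a null set that depends only on the POVM. The exact probabilities of almost every state lie outside this set.*

Cases (i) and (ii), together with Theorem 2, give the two exact criteria announced above. For the power laws $\epsilon_k=\epsilon_0(k+1)^{-a}$ with any $\epsilon_0\in(0,1]$, we obtain the following in every dimension and for every POVM.

- If $0<a<2$, the iteration finds the MLE from every prior, for almost all data.
- If $a>2$, it misses the MLE from almost every prior, on an open set of data.

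At the critical exponent, a sufficiently long schedule works for all data and comes with a rate.

**Theorem 5 (Critical schedule).** *Fix the POVM, the data, and $\epsilon_0\in(0,1]$. For every sufficiently large integer $K$, the schedule $\epsilon_k=\epsilon_0(1+k/K)^{-2}$ gives, from every prior,*

$$
\mathcal L(\hat\sigma)-\mathcal L(\sigma_k)\le2(d+1)\,\epsilon_k\qquad\text{for all }k\ge K. \tag{8}
$$

The proof follows the maximizers of $\mathcal L_\epsilon$, as in interior-point methods [16]. The exponent comes from the inverse-square-root metric, in which Ref. [6] identified the Petz map as a gradient. That metric is the geometric mean of the Hilbert–Schmidt metric and the Hessian of $-\ln\det$. Curvature $\mu$ from the data and curvature $\epsilon$ from the hedge therefore combine into curvature $\sqrt{\mu\epsilon}$ (see the End Matter).

*Discussion and conclusions.* The stalling seen in Refs. [6,7] follows from Jeffrey's rule, positivity, and likelihood monotonicity. It cannot be cured by choosing another quantum Bayes rule with these properties. It can be cured without enlarging the space of priors and without giving up the channel structure. A classical agent needs to keep every hypothesis alive only at the start, whereas a quantum agent has to keep reviving them. The criterion $\sum_k\sqrt{\epsilon_k}=\infty$ resembles Hajek's condition on cooling schedules [17], although the objective here is concave and has no nonoptimal local maxima. A related boundary failure is known for affine scaling in semidefinite programming [18].

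Some cases remain open. For $d\ge3$, we have not proved global convergence from $\sum_k\sqrt{\epsilon_k}=\infty$ alone. That condition forces a subsequence to approach a solution of Hradil's equation, and the extra hypotheses of Theorem 4(iii) serve only to exclude nonoptimal solutions. Theorem 2 is proved only for a one-dimensional kernel. Finally, our constants depend on the data and the dimension, and we make no claim about running time relative to other solvers.

## End Matter

*Linear retrodictions satisfy (B).* Let $\mathcal U(\sigma)=J_\sigma(G(\sigma))$, where $J_\sigma$ is a positive linear map with $J_\sigma(A)=\sigma A$ whenever $[A,\sigma]=0$. Examples are $J_\sigma(A)=\sigma^{1/2+it}A\sigma^{1/2-it}$ and averages over $t$. If $\sigma v=\lambda v$, the positive functional $A\mapsto\langle v|J_\sigma(A)|v\rangle$ vanishes at $I-P_v$ and equals $\lambda$ at $P_v$. It is therefore $\lambda\langle v|A|v\rangle$, which gives (B). The output has full rank because $G>0$.

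*Gradient and curvature of the hedged log-likelihood.* In an eigenbasis of $\sigma$, with eigenvalues $\lambda_i$, the inverse-square-root metric is

$$
g_\sigma(\Delta,\Delta)=\sum_{i,j}\frac{|\Delta_{ij}|^2}{\sqrt{\lambda_i\lambda_j}}.
$$

For traceless Hermitian $\Delta$ we have $D\mathcal L_\epsilon(\sigma)[\Delta]=\langle Z_\epsilon,\Delta\rangle$. The gradient in this metric is thus $\sqrt\sigma Z_\epsilon\sqrt\sigma$, and its squared length is $E_\epsilon$. In particular,

$$
\sigma_+-\sigma=\frac{\sqrt\sigma Z_\epsilon\sqrt\sigma}{1+d\epsilon},\qquad\langle Z_\epsilon,\Delta\rangle\le\sqrt{E_\epsilon\,g_\sigma(\Delta,\Delta)}. \tag{9}
$$

If $\tau$ is a full-rank state with $\tau\le\kappa\sigma$, then $\tau^{-1}\ge\sigma^{-1}/\kappa$. Equation (2) and the arithmetic–geometric mean inequality give

$$
-D^2\mathcal L_\epsilon(\tau)[\Delta,\Delta]\ge\sum_{i,j}\Big(\mu+\frac{\epsilon}{\kappa^2\lambda_i\lambda_j}\Big)|\Delta_{ij}|^2\ge\frac{2\sqrt{\mu\epsilon}}{\kappa}\,g_\sigma(\Delta,\Delta). \tag{10}
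$$

Let $\Gamma_\epsilon(\sigma)=\max\mathcal L_\epsilon-\mathcal L_\epsilon(\sigma)$, where the maximum is over states. By (2), $\Gamma_\epsilon\le\|Z_\epsilon\|^2/(2\mu)$. Since $E_\epsilon=\sum_{i,j}\sqrt{\lambda_i\lambda_j}\,|(Z_\epsilon)_{ij}|^2$, we obtain

$$
E_\epsilon\ge\sqrt{\lambda_{\min}}\,\|Z_\epsilon\sqrt\sigma\|^2,\qquad E_\epsilon\ge2\mu\lambda_{\min}\Gamma_\epsilon. \tag{11}
$$

## Supplementary Material

The letters $c$ and $C$ denote positive constants that do not depend on $k$ and may change from line to line.

### Proof of Theorem 1

Let $\bar\sigma$ be a state of rank $d-1$ and finite likelihood, with unit kernel vector $\bar v$. Put $\bar Q=I-P_{\bar v}$ and suppose that

$$
\bar QG(\bar\sigma)\bar Q=\bar Q,\qquad\langle\bar v|G(\bar\sigma)|\bar v\rangle<1. \tag{12}
$$

The first condition says that $\bar\sigma$ is the unique maximizer of $\mathcal L$ on the face of states annihilating $\bar v$. We show that (12) implies (4), and then construct data for which it holds.

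*Trapping.* Shrink $U$ so that, for some $b>0$ and $\gamma\in(0,1)$, every $\sigma\in U$ has three properties. Its smallest eigenvalue is simple, the other eigenvalues are at least $b^2$, and the lowest eigenvector $v$ satisfies $\langle v|G(\sigma)|v\rangle\le\gamma^2$.

The compact sets of states defined by

$$
\|\sqrt\sigma\,\bar v\|\le\eta,\qquad\mathcal L(\sigma)\ge\mathcal L(\bar\sigma)-\eta \tag{13}
$$

decrease to $\{\bar\sigma\}$ as $\eta\to0$. Fix $\eta>0$ so that (13) implies $\sigma\in U$. For $d=2$ the face is a single point, so the first inequality suffices.

For small $\delta$ we have $\sigma_0\in U$. Assume inductively that $\sigma_0,\dots,\sigma_k\in U$, and that $\sum_{j\le k}\sqrt{\epsilon_j}\le\delta$. Let $(\lambda_j,v_j)$ be the lowest eigenpair of $\sigma_j$, and put $a_j=\|\sqrt{\sigma_{j+1}}\,v_j\|$. By (B), $a_j\le\gamma\sqrt{\lambda_j}+\sqrt{\epsilon_j}$. Also $\sqrt{\lambda_{j+1}}\le a_j$. Hence

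$$
\sum_{j\le k}a_j\le A:=\frac{\sqrt{\lambda_0}+\delta}{1-\gamma}.
$$

For $j<k$, the lower bound on the other eigenvalues of $\sigma_{j+1}$ gives

$$
a_j\ge b\,\|(I-P_{v_{j+1}})v_j\|=b\,\|P_{v_{j+1}}-P_{v_j}\|_\infty.
$$

Therefore

$$
\|\sqrt{\sigma_{k+1}}\,\bar v\|\le a_k+\|P_{v_k}-P_{\bar v}\|_\infty\le A+\frac Ab+\|P_{v_0}-P_{\bar v}\|_\infty.
$$

By (M), step $j$ lowers $\mathcal L$ by at most $\ln(1+d\epsilon_j)$, so $\mathcal L(\sigma_{k+1})\ge\mathcal L(\sigma_0)-d\delta^2$. For small $\delta$, chosen independently of $k$ and $\mathcal U$, both inequalities in (13) hold at $\sigma_{k+1}$. This closes the induction.

*Existence.* As in Ref. [10], we choose the state first and solve for the data. Take orthonormal vectors $v,w$ such that no effect is proportional to $P_v$, and set

$$
\bar\sigma=\frac{I-P_v}{d-1},\qquad X=|v\rangle\langle w|+|w\rangle\langle v|,\qquad H(Y)=\sum_i\frac{\langle\Pi_i,Y\rangle}{q_i(\bar\sigma)}\,\Pi_i.
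$$

The map $H$ is self-adjoint and positive definite, with a lower bound independent of $v$. It satisfies $H(\bar\sigma)=I$. For $\alpha>0$ and small $t>0$, let

$$
\rho=\bar\sigma+tH^{-1}(X-\alpha P_v),\qquad p_i=\operatorname{Tr}[\Pi_i\rho]>0. \tag{14}
$$

Then $\operatorname{Tr}\rho=1+t\langle\bar\sigma,X-\alpha P_v\rangle=1$ and $G(\bar\sigma)=H(\rho)=I+t(X-\alpha P_v)$. So (12) holds. Also $G(\bar\sigma)\bar\sigma\ne\bar\sigma$, so $\bar\sigma\ne\hat\sigma$.

The maximizer on a fixed face is unique and hence continuous in $p$. Its rank, the conditions (12), and the failure of Hradil's equation therefore persist for nearby data.

*Exact data.* Suppose that some effect is proportional to $P_u$. We show that $\rho$ in (14) can be made positive definite. Fix a unit vector $u'\perp u$, and for small $\theta>0$ take

$$
v=\cos\theta\,u+\sin\theta\,u',\qquad w=-\sin\theta\,u+\cos\theta\,u'.
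$$

The matrix $Y=H^{-1}(X)$ stays bounded as $\theta\to0$. An effect $c_iP_u$ has $q_i(\bar\sigma)=c_i\sin^2\theta/(d-1)$, while all other $q_i(\bar\sigma)$ stay bounded away from zero. Thus $H(Y)=X$ forces $\langle u|Y|u\rangle=O(\theta^2)$.

Let $X_0$ be the value of $X$ at $\theta=0$. Since $\langle u|X_0|u\rangle=0$, the quantity $\langle X_0,H(X_0)\rangle$ stays bounded. The Cauchy–Schwarz inequality gives

$$
\langle X,Y\rangle\ge\frac{\langle X,X_0\rangle^2}{\langle X_0,H(X_0)\rangle}\ge c.
$$

Pairing $Y$ with $P_u=\cos^2\theta\,P_v+\sin^2\theta\,P_w-\sin\theta\cos\theta\,X$ now yields

$$
\cos^2\theta\,\langle v|Y|v\rangle=\sin\theta\cos\theta\,\langle X,Y\rangle+O(\theta^2)>0
$$

for small $\theta$. Fix such a $\theta$, and then choose $\alpha>0$ so small that $\langle v|H^{-1}(X-\alpha P_v)|v\rangle>0$. The zero eigenvalue of $\bar\sigma$ then increases to first order in $t$, so $\rho>0$ for small $t$. By the persistence shown above, all states near $\rho$ also have traps. ∎

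### Proof of Theorem 2

Omitting $X$ in (14) gives $G(\bar\sigma)=I-t\alpha P_v\le I$. Then $\bar\sigma$ is the MLE and satisfies the hypothesis. The hypothesis is open, because $\hat\sigma$ is continuous in $p$ and a full-rank MLE has $G=I$.

Now assume the hypothesis, and let $\hat v$ be a unit kernel vector of $\hat\sigma$. Then $G(\hat\sigma)=I-(1-\beta)P_{\hat v}$ with $0<\beta<1$.

*Coordinates.* Let $\theta\in\mathbb R^{2d-2}$ be a chart for the lines near $\mathbb C\hat v$. Let $U_\theta$ be a smooth family of unitaries that take $\mathbb C\hat v$ to the line $\theta$, with $U_0=I$. Write the states near $\hat\sigma$ as

$$
\sigma=U_\theta\big[(1-r^2)S\oplus r^2\big]U_\theta^\dagger,\qquad r\ge0,
$$

where $S$ is a full-rank state on $\hat v^\perp$. For $r>0$ this is a smooth chart.

The square root $U_\theta[\sqrt{(1-r^2)S}\oplus r]U_\theta^\dagger$ extends smoothly through $r=0$. So do $\mathcal R(\sigma)$ and its coordinates $\theta',S'$. The identity $\det\mathcal R(\sigma)=\det\sigma\det G(\sigma)$ shows that $r'=mr$, where $m$ is smooth and equals $\sqrt\beta$ at $\hat\sigma$.

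Let $\bar S(\theta)$ maximize $\mathcal L$ over $S$ at $r=0$. It is smooth by (2) and the implicit function theorem, and the corresponding state is fixed by $\mathcal R$. Put $y=S-\bar S(\theta)$ and $z=(y,r)$. In these coordinates $\mathcal R$ is a smooth map $T(\theta,z)=(\theta',z')$ with

$$
T(\theta,0)=(\theta,0). \tag{15}
$$

*Contraction in $z$.* At the origin, $\partial z'/\partial z$ is block triangular. Its diagonal blocks are $\sqrt\beta$ and the map $y\mapsto y-\Phi(y)$ on traceless Hermitian matrices on $\hat v^\perp$, where

$$
\Phi(y)=\sum_i\frac{p_i}{q_i^2}\langle\Pi_i,y\rangle\sqrt{\hat\sigma}\,\Pi_i\sqrt{\hat\sigma},\qquad q_i=q_i(\hat\sigma).
$$

The second block is absent for $d=2$. The map $\Phi$ is a product of two positive definite maps, so its eigenvalues are positive.

If $\Phi(y)=\nu y$ with $y\ne0$, then $x_i=\langle\Pi_i,y\rangle/q_i$ is an eigenvector, with eigenvalue $\nu$, of the stochastic matrix

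$$
M_{ij}=\frac{p_j}{q_iq_j}\operatorname{Tr}\big[\Pi_i\sqrt{\hat\sigma}\,\Pi_j\sqrt{\hat\sigma}\big].
$$

This matrix is irreducible. Otherwise the nonzero positive operators $\hat\sigma^{1/4}\Pi_i\hat\sigma^{1/4}$ would split into two families with orthogonal supports, and could not span the Hermitian matrices on $\hat v^\perp$. By the Perron–Frobenius theorem, $\nu<1$ unless $x$ is constant. A constant $x$ means $y\propto\hat\sigma$, which tracelessness excludes.

Thus all eigenvalues of $\partial z'/\partial z$ lie in $(0,1)$. Choose a norm $|y|$ in which $y\mapsto y-\Phi(y)$ is a strict contraction. For large $L$, the map $\partial z'/\partial z$ is then a strict contraction in the norm $|z|=|y|+L|r|$.

*Null sets pull back.* By (15), the derivative of $T$ at the origin is invertible. So the Jacobian of $\mathcal R$ is nonzero at some full-rank states. Since $\mathcal R$ is real analytic on the connected set of full-rank states, its Jacobian is nonzero almost everywhere. The hedge is an invertible affine map. Hence preimages of null sets under any step of (3) are null.

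*Successful orbits are rare.* The hedge fixes $\theta$ and changes $y$ by a function of $C^1$ norm $O(\epsilon_k)$. It acts on $r$ by the 1-Lipschitz map $r\mapsto\sqrt{(r^2+\epsilon_k)/(1+d\epsilon_k)}$.

Consider two orbits $(\theta_k,z_k)$ and $(\tilde\theta_k,\tilde z_k)$ that stay in $W=\{|\theta|<\eta,\ |z|<\eta,\ r>0\}$ for $k\ge n$. Denote their differences by $\Delta\theta_k$ and $\Delta z_k$. By (15), $\partial_\theta T=(\mathrm{id},0)+O(|z|)$. Hence there are $\gamma<1$ and $C$ such that, for all small $\eta$, all large $n$, and all $k\ge n$,

$$
\begin{aligned}
|z_{k+1}|&\le\gamma|z_k|+C\sqrt{\epsilon_k},\\
|\Delta z_{k+1}|&\le\gamma|\Delta z_k|+b_k|\Delta\theta_k|,\\
|\Delta\theta_{k+1}-\Delta\theta_k|&\le C|\Delta z_k|+b_k|\Delta\theta_k|,
\end{aligned}
$$

where $b_k=C(|z_k|+|\tilde z_k|+\epsilon_k)$. The first line also holds for $\tilde z_k$. Since $\sum_k\sqrt{\epsilon_k}<\infty$, we can make $B=\sum_{k\ge n}b_k$ as small as we like by taking $\eta$ small and $n$ large.

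Suppose that $\Delta z_n=0$ and that both orbits converge to $\hat\sigma$. Put $\Theta=\sup_{k\ge n}|\Delta\theta_k|$. The second line gives $\sum_{k\ge n}|\Delta z_k|\le B\Theta/(1-\gamma)$. Since $\Delta\theta_k\to0$, the third line gives

$$
\Theta\le\Big(1+\frac C{1-\gamma}\Big)B\,\Theta.
$$

For small $B$ this forces $\Theta=0$.

Let $N_n$ be the Borel set of states whose orbit, started at time $n$, stays in $W$ and converges to $\hat\sigma$. For large $n$, it meets each slice of constant $z$ in at most one point, so it is null by Fubini's theorem. Every successful prior is mapped into $N_n$ for all large $n$. The successful priors therefore lie in a countable union of null sets. ∎

### Proof of Theorem 3

Put $n=1+d\epsilon$ and $\tilde G=G_\epsilon/n$, so that $\sigma_+=\sqrt\sigma\,\tilde G\sqrt\sigma$. Let $e_1,\dots,e_d$ be an orthonormal eigenbasis of $\tilde G$. Form a family of positive operators $A_a$ with weights $w_a$, consisting of

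- $\Pi_i/q_i(\sigma)$, with weight $p_i/n$;
- $\sigma^{-1/2}P_{e_j}\sigma^{-1/2}$, with weight $\epsilon/n$.

Then $\sum_aw_a=1$, $\sum_aw_aA_a=\tilde G$, and $\operatorname{Tr}[A_a\sigma]=1$.

Set $x_a=\operatorname{Tr}[A_a\sigma_+]$. These numbers lie in $(0,\Lambda]$, where $\Lambda=\|\tilde G\|_\infty\ge1$. For operators of the second kind they are the eigenvalues of $\tilde G$, whose product is $\det\sigma_+/\det\sigma$. Hence

$$
\mathcal L_\epsilon(\sigma_+)-\mathcal L_\epsilon(\sigma)=n\sum_aw_a\ln x_a. \tag{16}
$$

Use the inner product $\langle A,B\rangle_\sigma=\operatorname{Tr}[A\sqrt\sigma B\sqrt\sigma]$. The Gram matrix $B_{ab}=\langle A_a,A_b\rangle_\sigma$ is symmetric with nonnegative entries, and $x_a=\sum_bB_{ab}w_b$. Let $Y=\sum_aw_aA_a/x_a$ and $s=\sum_aw_a/x_a=\langle Y,I\rangle_\sigma$. Then

$$
s^2\le\langle Y,Y\rangle_\sigma=\sum_{a,b}\frac{B_{ab}w_aw_b}{x_ax_b}\le\sum_{a,b}\frac{B_{ab}w_aw_b}{x_a^2}=s.
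$$

So $s\le1$, which is the Jacobs-type inequality of Ref. [6] for this family. We also have

$$
\sum_aw_a(x_a-1)=\langle\tilde G-I,\tilde G-I\rangle_\sigma=E_\epsilon/n^2.
$$

For $0<x\le\Lambda$ and $\beta=1/(2\Lambda)$,

$$
\ln x\ge(1-\beta)(1-1/x)+\beta(x-1).
$$

Indeed, the difference of the two sides vanishes at $x=1$, and its derivative $(x-1)[1-\beta(1+x)]/x^2$ has the sign of $x-1$. Inserting this bound into (16) gives a gain of at least $\beta E_\epsilon/n=E_\epsilon/(2\|G_\epsilon\|_\infty)$. ∎

*Consequence for nonincreasing schedules.* Suppose that $\epsilon_k>0$ is nonincreasing. Write $V_k=\mathcal L_{\epsilon_k}(\sigma_k)$ and $E_k=E_{\epsilon_k}(\sigma_k)$. Since $\ln\det\sigma\le0$, lowering $\epsilon$ raises $\mathcal L_\epsilon$. So $V_k$ is nondecreasing and $\mathcal L(\sigma_k)\ge V_k$.

For $k\ge1$, Eq. (3) gives $\sigma_k\ge\epsilon_{k-1}I/(1+d)$. In particular, $V_1$ is bounded below independently of the prior. The probabilities $q_i(\sigma_k)$ are therefore bounded away from zero, and $G_{\epsilon_k}(\sigma_k)$ is bounded. Thus

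$$
\lambda_{\min}(\sigma_k)\ge\frac{\epsilon_k}{1+d},\qquad V_{k+1}-V_k\ge\mathcal L_{\epsilon_k}(\sigma_{k+1})-V_k\ge cE_k\qquad(k\ge1), \tag{17}
$$

where $c$ depends only on the POVM, the data, and $\epsilon_0$.

### Regular data

Write $Z(\sigma)=G(\sigma)-I$. Call a state of finite likelihood *critical* if $Z(\sigma)\sigma=0$. Call the data *regular* if, at every critical state, the derivative of $\sigma\mapsto Z(\sigma)\sigma$ is injective on Hermitian matrices. The next lemma is analogous to generic nondegeneracy in semidefinite programming [19].

**Lemma 6.** *Almost all data are regular, and so are the exact probabilities of almost every state.*

*Proof.* We use the parametric transversality theorem [20]: if a smooth map $F(p,x)$ is a submersion and $\mathcal C$ is a submanifold of its target, then $F(p,\cdot)$ is transverse to $\mathcal C$ for almost every $p$.

Drop the normalizations. Let $p$ range over positive vectors, and $\sigma$ over Hermitian matrices with all $q_i(\sigma)>0$. The map $F(p,\sigma)=(\sigma,Z(\sigma))$ is a submersion because the effects span.

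Let $\mathcal C_{r,s}$ be the set of Hermitian pairs $(\sigma,Z)$ with ranks $r,s$ and $Z\sigma=0$. Such a pair consists of two orthogonal subspaces and an invertible Hermitian operator on each. So $\mathcal C_{r,s}$ is a submanifold of dimension $d^2-(d-r-s)^2$ in a space of dimension $2d^2$.

For almost every $p$, the $d^2$-dimensional graph $F(p,\cdot)$ is transverse to every $\mathcal C_{r,s}$. It then meets only those with $r+s=d$, and at such a point the two tangent spaces intersect trivially.

At that point, $\sigma=\sigma_1\oplus0$ and $Z=0\oplus Z_2$ with invertible blocks. The kernel of the derivative of $(\sigma,Z)\mapsto Z\sigma$ is given by

$$
\dot Z_{11}=0,\qquad\dot\sigma_{22}=0,\qquad\dot Z_{21}=-Z_2\dot\sigma_{21}\sigma_1^{-1}.
$$

This kernel has dimension $d^2$ and contains the tangent space of $\mathcal C_{r,s}$, so the two coincide. Injectivity along the graph follows.

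Injectivity at all zeros of $Z(\sigma)\sigma$ is invariant under $(p,\sigma)\mapsto(tp,t\sigma)$ for $t>0$. It therefore holds for almost every normalized $p$.

For exact data, take $\rho>0$ as the parameter, with $p_i=q_i(\rho)$. The linear map $\rho\mapsto\sum_i\langle\Pi_i,\rho\rangle\Pi_i/q_i(\sigma)$ is positive definite. So $F$ is again a submersion, and the same argument applies. ∎

### Proof of Theorem 4

The hypotheses imply $\epsilon_k>0$ for all $k$. By (17), $V_k$ increases to a limit $\ell$, and $\sum_kE_k<\infty$. The eigenvalue bound in (17) also gives

$$
0\le\mathcal L(\sigma_k)-V_k\le C\sqrt{\epsilon_k},\qquad\big\|(Z_{\epsilon_k}-Z)(\sigma_k)\sqrt{\sigma_k}\big\|\le C\sqrt{\epsilon_k}. \tag{18}
$$

Hence $\mathcal L(\sigma_k)\to\ell$. Since the MLE is unique, it suffices to show that $\ell=\mathcal L(\hat\sigma)$.

By (11), $E_k\ge c\sqrt{\epsilon_k}\,\|Z_{\epsilon_k}\sqrt{\sigma_k}\|^2$. Since $\sum_k\sqrt{\epsilon_k}=\infty$, the last norm tends to zero along a subsequence. By (18) and compactness, a further subsequence converges to a critical state $\sigma_*$ with $\mathcal L(\sigma_*)=\ell$.

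If $\ell<\mathcal L(\hat\sigma)$, then $\Gamma_{\epsilon_k}(\sigma_k)\to\mathcal L(\hat\sigma)-\ell>0$. In that case (11) gives, for large $k$,

$$
E_k\ge c\,\lambda_{\min}(\sigma_k)\ge\frac{c\,\epsilon_k}{1+d}. \tag{19}
$$

*Case (i).* We show that $\hat\sigma$ is isolated among critical states. Let $\sigma$ be critical and close to $\hat\sigma$, and put $\Delta=\sigma-\hat\sigma$. Equation (2) and $Z(\hat\sigma)\le0$ give

$$
\mu\|\Delta\|^2\le\langle Z(\hat\sigma)-Z(\sigma),\Delta\rangle=\langle Z(\hat\sigma),\sigma\rangle+\langle Z(\sigma),\hat\sigma\rangle\le\langle Z(\sigma),\hat\sigma\rangle.
$$

Let $Q$ project onto the eigenvectors of $Z(\sigma)$ with positive eigenvalues. These eigenvalues are at most $\|Z(\sigma)-Z(\hat\sigma)\|\le C\|\Delta\|$. Since $Q\sigma=0$ and $\hat\sigma\le C\hat\sigma^2$,

$$
\operatorname{Tr}[Q\hat\sigma]\le C\|Q\hat\sigma\|^2=C\|Q\Delta\|^2\le C\|\Delta\|^2.
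$$

Thus $\mu\|\Delta\|^2\le C\|\Delta\|^3$, which proves isolation.

The upper level sets of $\mathcal L$ shrink to $\hat\sigma$. So there is $\eta'>0$ such that no other critical state has likelihood above $\mathcal L(\hat\sigma)-\eta'$. Finally, (M) and $\sigma_1\ge\epsilon_0I/(1+d)$ give

$$
\ell\ge V_1\ge\mathcal L(\sigma_0)-d\epsilon_0-d\epsilon_0\ln\frac{1+d}{\epsilon_0}.
$$

For small $\eta$ this exceeds $\mathcal L(\hat\sigma)-\eta'$, so $\sigma_*=\hat\sigma$.

*Case (ii).* Suppose that $\ell<\mathcal L(\hat\sigma)$. The matrix $G(\sigma_*)$ has the eigenvalue $1$ because $\sigma_*$ is critical. It has a larger eigenvalue because $\sigma_*\ne\hat\sigma$. So $\det G(\sigma_*)>1$. There are thus a ball $U$ around $\sigma_*$ and $\gamma>1$ such that, for large $k$ with $\sigma_k\in U$,

$$
\det\sigma_{k+1}\ge\frac{\det G(\sigma_k)}{(1+2\epsilon_k)^2}\det\sigma_k\ge\gamma^2\det\sigma_k. \tag{20}
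$$

On the other hand, (19) shows that $\det\sigma_k\to0$.

The increment in (9) is a traceless $2\times2$ matrix, and $Z_{\epsilon_k}$ is bounded. Its entries in the eigenbasis of $\sigma_k$ therefore give $\|\sigma_{k+1}-\sigma_k\|\le C\sqrt{\det\sigma_k}$.

Consider a stretch of consecutive iterates in $U$ that starts at a late time $k$. By (20), its length, including the step out of it, is at most $C\sup_{j\ge k}\sqrt{\det\sigma_j}$. This tends to zero with $k$. Starting from a late member of the subsequence that converges to $\sigma_*$, the orbit therefore never leaves $U$. Then (20) contradicts $\det\sigma_k\to0$.

*Case (iii).* By Lemma 6 we may assume that the data are regular. Let $\tau$ be any critical state. For $\sigma$ near $\tau$, injectivity gives

$$
\|\sigma-\tau\|\le C\|Z(\sigma)\sigma\|\le C\|Z(\sigma)\sqrt\sigma\|.
$$

Since $|Z(\tau)|\le CZ(\tau)^2$, we also have

$$
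|\langle Z(\tau),\sigma-\tau\rangle|=|\langle Z(\tau),\sigma\rangle|\le C\|Z(\tau)\sqrt\sigma\|^2\le C\|Z(\sigma)\sqrt\sigma\|^2+C\|\sigma-\tau\|^2.
$$

If $\mathcal L(\tau)=\ell$, Taylor's theorem now yields

$$
|\mathcal L(\sigma)-\ell|\le C\|Z(\sigma)\sqrt\sigma\|^2 \tag{21}
$$

near $\tau$. Near a noncritical state of likelihood $\ell$, the norm on the right is bounded away from zero, so (21) holds there too. By compactness, (21) holds on a neighborhood of the level set $\{\mathcal L=\ell\}$, and hence at $\sigma_k$ for large $k$.

Put $h_k=\ell-V_k\ge0$. Equations (11), (18), and (21) give

$$
\sqrt{\epsilon_k}\,h_k\le CE_k+C\epsilon_k.
$$

Suppose that $\ell<\mathcal L(\hat\sigma)$. Then (19) absorbs the last term into $CE_k$. Combining with (17), we obtain for large $k$

$$
h_{k+1}\le(1-c\sqrt{\epsilon_k})\,h_k,\qquad h_k\ge h_k-h_{k+1}\ge c\,\epsilon_k.
$$

Since $k\sqrt{\epsilon_k}\to\infty$, the first inequality eventually gives $h_{k+1}\le(1-3/k)h_k$, so $h_k=O(k^{-3})$. The second gives $k^2h_k\to\infty$, a contradiction. ∎

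### Proof of Theorem 5

*Distance from the hedged maximizer.* For $\epsilon>0$, let $\rho$ maximize $\mathcal L_\epsilon$ over states. It has full rank and satisfies $Z_\epsilon(\rho)=0$. Put $\phi_\epsilon(\sigma)=\Gamma_\epsilon(\sigma)/\epsilon$, and let $y_j$ be the eigenvalues of $\rho^{-1/2}\sigma\rho^{-1/2}$. Concavity gives

$$
\mathcal L(\rho)-\mathcal L(\sigma)\ge\langle G(\rho),\rho-\sigma\rangle=\epsilon\sum_j(y_j-1),
$$

and therefore

$$
\phi_\epsilon\ge\sum_j(y_j-1-\ln y_j). \tag{22}
$$

Since $2\ln y\le y$, this implies $\sum_j\ln y_j\le\phi_\epsilon+d$. Hence

$$
\mathcal L(\rho)-\mathcal L(\sigma)=\epsilon\Big(\phi_\epsilon+\sum_j\ln y_j\Big)\le\epsilon(2\phi_\epsilon+d). \tag{23}
$$

*Effect of lowering the hedge.* For fixed $\sigma$, regard $\phi_\epsilon$ as a function of $t=1/\epsilon$. By the envelope theorem its derivative is $\mathcal L(\rho)-\mathcal L(\sigma)$, which is at most $(2\phi_\epsilon+d)/t$ by (23). Integration gives

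$$
\phi_{\epsilon'}+\frac d2\le\Big(\frac\epsilon{\epsilon'}\Big)^2\Big(\phi_\epsilon+\frac d2\Big)\qquad(0<\epsilon'\le\epsilon). \tag{24}
$$

*Effect of one step.* Suppose that $\phi_\epsilon(\sigma)\le1$. Every term in (22) is nonnegative, so $y_j\ge e^{-2}$ for all $j$. Every state $\tau$ on the segment from $\sigma$ to $\rho$ then satisfies $\tau\le e^2\sigma$. With $\Delta=\rho-\sigma$, Eqs. (9) and (10) yield

$$
\Gamma_\epsilon(\sigma)\le\sqrt{E_\epsilon\,g_\sigma(\Delta,\Delta)}-e^{-2}\sqrt{\mu\epsilon}\,g_\sigma(\Delta,\Delta)\le\frac{e^2E_\epsilon}{4\sqrt{\mu\epsilon}}.
$$

Write $\phi_k=\phi_{\epsilon_k}(\sigma_k)$. Combining this bound with (11) and (17), we find for $k\ge1$

$$
\phi_{\epsilon_k}(\sigma_{k+1})\le
\begin{cases}
(1-c\,\epsilon_k)\,\phi_k&\text{always},\\
(1-c\sqrt{\epsilon_k})\,\phi_k&\text{if }\phi_k\le1.
\end{cases} \tag{25}
$$

Here $c\in(0,1)$ is independent of $K$ and of the prior.

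*Following the path.* Put $c'=c/(1+d/2)$. The schedule satisfies

$$
\sqrt{\epsilon_k}=\frac{\sqrt{\epsilon_0}\,K}{K+k},\qquad\Big(\frac{\epsilon_k}{\epsilon_{k+1}}\Big)^2\le e^{4/(K+k)}.
$$

If $\phi_k>1$ and $1\le k\le K$, then $\epsilon_k\ge\epsilon_0/4$, and (24) and (25) give

$$
\phi_{k+1}+\frac d2\le\exp\Big(\frac4K-\frac{c'\epsilon_0}4\Big)\Big(\phi_k+\frac d2\Big).
$$

The initial value $\phi_1\le-4V_1/\epsilon_0$ is bounded independently of $K$ and of the prior. For large $K$, we therefore have $\phi_k\le1$ for some $k\le K$.

If $\phi_k\le1$, the same two inequalities give

$$
\phi_{k+1}+\frac d2\le\exp\Big(\frac{4-c'\sqrt{\epsilon_0}\,K}{K+k}\Big)\Big(1+\frac d2\Big).
$$

For large $K$ the exponent is negative, so $\phi_{k+1}\le1$. Hence $\phi_k\le1$ for all $k\ge K$.

Finally, $Z_\epsilon(\rho)=0$ implies $G(\rho)\le(1+d\epsilon)I$. By concavity, $\mathcal L(\hat\sigma)-\mathcal L(\rho)\le d\epsilon$. Adding (23) at $\epsilon=\epsilon_k$, with $\phi_k\le1$, proves (8). ∎
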